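# Subgroup Analysis for Longitudinal Data via Backfitting and $k$-means: Sharp Concurvity Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how strongly the covariates of an additive mixed effect model may depend on one another before backfitting combined with $k$-means stops finding the subgroups on each covariate. Dependence is measured by the smallest eigenvalue $\lambda$ of the correlation matrix of the spline bases. Ordinary backfitting needs only $\lambda>0$. We show that when the numbers of subgroups are known, the threshold is exactly $1/2$. Above it, the algorithm with randomly ordered updates converges linearly to the oracle estimator. Below it, the usual pooled start can lead to a wrong partition even with unlimited data. When $k$ clusters are fitted to $m$ subgroups in a $d$-dimensional spline space, the worst-case threshold has exact order $(m/k)^{1/(d+2)}$. Reselecting the number of clusters at every step with a small penalty gives consistent curves for every $\lambda>0$. The main tool is an inequality that determines the order of the relative concavity of $k$-means. It also holds for a simple local search, and it yields a global guarantee for any smooth strongly convex loss.

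## 1 Introduction

Subgroup analysis splits a heterogeneous population into parts that respond alike, so that prediction and treatment can be tailored to each part. In a longitudinal study the relevant split may change from one covariate to another. Two patients can share a time trend and still differ in how the response depends on a biomarker. Fitting such a structure is a nonconvex problem, usually attacked by an iterative algorithm. Three lines of work bear on whether its output can be trusted: clustering of regression curves, backfitting, and projection methods for nonconvex constraints.

Among clustering methods, Abraham et al. (2003) applied $k$-means to the B-spline coefficients of individual curves, and Bonhomme and Manresa (2015) developed a $k$-means estimator for grouped panel data. Li et al. (2019) allowed each coefficient its own partition and found it by change point detection. Cytrynbaum (2020) gave each unit several latent memberships and studied the minimizer of a joint $k$-means criterion. Bo and Zhang (2021) treated nonparametric additive components. Starting from a pooled fit, they visit the covariates in turn, cluster the subject-wise spline fits of the partial residuals, and refit within the clusters.

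For ordinary backfitting with regression splines, Buja et al. (1989) established convergence through the Gauss–Seidel method. Donnell et al. (1994) measured concurvity, the additive analogue of collinearity, by the variance $\lambda\in[0,1]$ of the smallest additive principal component. In this classical theory a small positive $\lambda$ only slows the iteration.

There is also a large literature on nonconvex projections. Jain et al. (2014) showed that iterative hard thresholding tolerates any condition number if the sparsity level is enlarged. Liu and Barber (2020) traced this to the *relative concavity* of the operator, which is $\frac12(m/k)^{1/2}$ when $k$ entries are kept and the target has $m$. For the $k$-means projection, Roulet et al. (2015) proved convergence of projected gradient descent when the restricted eigenvalues of the design lie in $(1/2,3/2)$. Bhattacharya and Jaiswal (2017) showed that reducing the $m$-means cost of $n$ points in $\mathbb R^d$ by a factor $\epsilon^2$ takes order $m\epsilon^{-d}\log n$ centres in the worst case. That bounds the relative concavity of $k$-means only when $k$ grows with $n$. We know of no earlier bound that tends to zero with $m/k$ uniformly in $n$.

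The conditions of Bo and Zhang (2021) do not quantify the dependence between covariates, and their simulations introduce none. Under dependence, however, the partial residual for one covariate contains the unfitted subgroup effects of the others, and $k$-means may cluster those instead. It is therefore natural to ask how much concurvity the procedure tolerates, and how the answer depends on the number of clusters.

Our contributions are as follows. First, with the true numbers of clusters, we show that the threshold is exactly $\lambda=1/2$. Second, we prove that the relative concavity of $k$-means has order $(m/k)^{1/(d+2)}$, and that the threshold of the algorithm has the same order. Thus order $m\lambda^{-(d+2)}$ clusters are necessary and sufficient to exclude false fixed points in all models. Third, we show that penalized selection of the number of clusters works for every $\lambda>0$, and we extend the guarantee for surplus clusters to general losses. The results on fixed points do not depend on the order of the updates. Convergence is proved for random order, and for cyclic order with two covariates.

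Section 2 describes the model and the algorithm. Section 3 states the results, Section 4 works through three examples, and Section 5 discusses what remains open. The proofs are in the Appendix.

## 2 Methods

### 2.1 The model

For subjects $i=1,\dots,n$ and visits $t=1,\dots,n_i$, the model of Bo and Zhang (2021) is
$$
Y_{it}=S_i'\beta+\sum_{j=1}^p f_{ij}(X_{itj})+Z_{it}'b_i+\varepsilon_{it},\tag{1}
$$
with baseline covariates $S_i$ and random effects $b_i$. For each $j$, an unknown partition $\Omega_j$ divides the subjects into $m_j$ subgroups, and the members of a subgroup share the function $f_{ij}$. We take each covariate to be uniform on $[0,1]$ and require $\int f_{ij}=0$.

Let $\phi=(\phi_1,\dots,\phi_d)'$ be an orthonormal basis of the splines with integral zero, for a given degree and knot sequence. Put
$$
\theta_{ij}=\int f_{ij}\phi,\qquad B_{it}=(\phi(X_{it1})',\dots,\phi(X_{itp})')',\qquad \Sigma=E(B_{it}B_{it}').
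$$
The matrix $\Sigma$ has $d\times d$ blocks $\Sigma_{jl}$, with $\Sigma_{jj}=I$. Its smallest eigenvalue is
$$
\lambda=\min\frac{\operatorname{Var}\{\sum_j g_j(X_{itj})\}}{\sum_j\operatorname{Var}\{g_j(X_{itj})\}},\tag{2}
$$
where the minimum is over splines $g_1,\dots,g_p$. Independent covariates give $\lambda=1$. For $p=2$, $1-\lambda$ is the largest correlation between splines of the two covariates.

We write $|\cdot|$ for the Euclidean norm, the operator norm or the cardinality. For arrays $u,v$ with one vector per subject, let
$$
\langle u,v\rangle=n^{-1}\sum_i u_i'v_i,\qquad \|u\|^2=\langle u,u\rangle,\qquad \|u\|_\infty=\max_i|u_i|.
$$
For a coefficient array $x=(x_{ij})$, $x_j$ collects the entries of covariate $j$ and $x_{i\cdot}$ those of subject $i$. Matrices act on arrays subject by subject.

### 2.2 Subgroup identification algorithm

We study the procedure of Bo and Zhang (2021) under working independence and with equal weight on each subject. We use orthonormal coordinates, so that $k$-means compares curves in $L_2$.

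#### 2.2.1 Initial estimates

Given a preliminary estimate $\widehat\beta$, the data enter through
$$
G_i=\frac1{n_i}\sum_tB_{it}B_{it}',\qquad U_i=\frac1{n_i}\sum_tB_{it}(Y_{it}-S_i'\widehat\beta)=G_i\theta_{i\cdot}+\xi_i.\tag{3}
$$
The last equality defines $\xi_i$. Let $\delta=\max_i|G_i-\Sigma|$. The *noiseless case* $\delta=0$, $\xi=0$ represents unlimited follow-up. The *pooled start* gives every subject the coefficients $(\sum_iG_i)^{-1}\sum_iU_i$.

#### 2.2.2 Backfitting and subgroup pursuit

Let $x$ be the current estimate and $e=\theta-x$ its error. A step on covariate $j$ first regresses each subject's partial residual on the basis of that covariate. This gives the inputs
$$
W_i=x_{ij}+G_{i,jj}^{-1}(U_i-G_ix_{i\cdot})_j=\theta_{ij}+G_{i,jj}^{-1}\Big(\sum_{l\ne j}G_{i,jl}e_{il}+\xi_{ij}\Big).\tag{4}
$$
The points $W_1,\dots,W_n$ are then clustered into a partition $\widehat\Omega_j$. In each cell $A$ the curve is refitted by least squares:
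$$
x_{ij}\leftarrow\Big(\sum_{h\in A}G_{h,jj}\Big)^{-1}\sum_{h\in A}G_{h,jj}W_h,\qquad i\in A.\tag{5}
$$
Throughout, $Q_i$ is the ordinary mean of the cell containing $W_i$, and $R=W-Q$. In the noiseless case, $W=x_j+(\Sigma e)_j$ and (5) sets $x_j=Q$.

#### 2.2.3 Determining the number of clusters

We consider three clustering rules.

**(K)** Minimize $\|R\|^2$ over partitions with at most $k=k_j$ cells.

**(L)** Run the local search below with at most $k=k_j$ cells.

**(P)** Minimize the BIC-type criterion $\|R\|^2+\tau\times(\text{number of cells})$.

The local search is in the spirit of the swaps of Kanungo et al. (2004). Define
$$
I_h=\{i:|W_i-W_h|\le|R_i|/2\},\qquad \Gamma_+=\max_h\,n^{-1}\sum_{i\in I_h}|R_i|^2.
$$
Let $\Gamma_-$ be the smallest increase of $\|R\|^2$ caused by merging two cells. A partition is *stable* if $R=0$, or if it has $k$ cells and $\Gamma_+\le16\Gamma_-$. While the partition is not stable, the search makes the following move. It merges the cheapest pair if there are $k$ cells, and then turns the maximizing set $I_h$ into a new cell.

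Lemma 3 shows that the search stops within $O(n\log(n\chi))$ moves, where $\chi$ is the ratio of the largest to the smallest nonzero distance between inputs.

> **Algorithm 1.** Choose $x^{(0)}$. For $s=1,2,\dots$:
>
> 1. Select a covariate $j$, either cyclically or independently and uniformly at random.
> 2. Compute the inputs (4) and cluster them by (K), (L) or (P).
> 3. Apply (5) to obtain $x^{(s)}$.

A *fixed point* is an array that, for every $j$, can be left unchanged by a step on covariate $j$.

## 3 Asymptotic properties

Our bounds depend on the data only through $\delta$ and $\xi$, and expectations in them refer to the random order of the updates. To draw asymptotic conclusions as $n\to\infty$, let $n_0=\min_in_i$ and $\alpha=\max_{i,j}\sup|f_{ij}-\phi'\theta_{ij}|$. We use the following conditions.

(A1) $p$ is fixed, the $f_{ij}$ are uniformly bounded, and $\sup|\phi|^2=O(d)$.

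(A2) The vectors $X_{it}$ are independent and identically distributed, and are independent of all the $S_i,Z_{it},b_i,\varepsilon_{it}$.

(A3) The $S_i$ are bounded, $\widehat\beta=O_p(1)$, and the variables $Z_{it}'b_i+\varepsilon_{it}$ are uniformly sub-Gaussian, with arbitrary dependence.

(A4) $\alpha\to0$ and $d\log^2(nd)/n_0\to0$.

For knots with bounded mesh ratio, the bound on $\phi$ is standard, as is $\alpha=O(d^{-r})$ for functions with $r$ bounded derivatives and splines of sufficient degree. Under (A1)–(A4), Lemma 1 gives
$$
\delta+\|\xi\|_\infty=o_p(1),\qquad \|\xi\|^2=O_p(d/n_0+\alpha^2).
$$

The first result concerns a single clustering step and makes no assumption on the points.

**Theorem 1.** *Let $W_1,\dots,W_n\in\mathbb R^d$, and let $y$ be an array with at most $m$ distinct entries. Then*
$$
\langle W-Q,\,y-Q\rangle\le\gamma\|y-Q\|^2+a\tag{6}
$$
*in each of the following cases.*

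*(a) Rule (K) with $k\ge m$, for $\gamma=1/2$ and $a=0$.*

*(b) Rule (K) or (L), for $\gamma=96(m/k)^{1/(d+2)}$ and $a=0$, provided this $\gamma$ is at most $1/2$.*

*(c) Rule (P), for any $\gamma\in(0,1/2]$ and $a=(64/\gamma)^{d+1}m\tau$.*

*Conversely, let $k\ge m\ge2$. If (6) holds under (K) with $a=0$ for all $n,W,y$, then $\gamma\ge c_d(m/k)^{1/(d+2)}$, where $c_d>0$ depends only on $d$.*

**Remark 1.** The least $\gamma$ that is valid with $a=0$ is the $k$-means counterpart of the relative concavity of Liu and Barber (2020). Theorem 1 determines its order: the exponent $1/2$ of hard thresholding becomes $1/(d+2)$.

**Theorem 2.** *Suppose that every step on every covariate $j$ satisfies (6) for $y=\theta_j$, with $0\le\gamma\le1/2$ and $g=\lambda-\gamma>0$. There is a constant $C$, depending only on $p$, such that if $\delta\le g/C$, then in random order and from any start*
$$
E\|x^{(s)}-\theta\|^2\le C\Big\{\Big(1-\frac g{2p}\Big)^s\|x^{(0)}-\theta\|^2+\frac{\|\xi\|^2}{g^2}+\frac ag\Big\}.\tag{7}
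$$
*The same holds in cyclic order if $p=2$. For any $p$, every fixed point, and the limit of every convergent cyclic run, satisfies (7) without the first term.*

**Remark 2.** Assume (A1)–(A4), with $g$ bounded away from zero. After $O(\log n_0)$ random steps from the pooled start, the curves $\widehat f_{ij}=\phi'x_{ij}$ satisfy
$$
n^{-1}\sum_{i,j}\int(\widehat f_{ij}-f_{ij})^2=O_p(d/n_0+\alpha^2+a).
$$
By Theorem 1 we may take $a=0$ under (K) if $\lambda>1/2$ and $k_j\ge m_j$. We may also take $a=0$ under (K) or (L) for any $\lambda>0$, if $k_j\ge m_j(192/\lambda)^{d+2}$. Rule (P) is consistent for any $\lambda>0$ once $(128/\lambda)^{d+1}\tau\max_jm_j\to0$.

Let $\theta^o$ be the oracle estimator. It minimizes $\sum_i(x_{i\cdot}'G_ix_{i\cdot}-2U_i'x_{i\cdot})$ over arrays in which each $x_j$ is constant on the cells of $\Omega_j$.

**Theorem 3.** *Let $g=\lambda-1/2>0$. Use (K) with $k_j=m_j$, from any start in which $x_j^{(0)}$ has at most $m_j$ distinct entries. Suppose that each subgroup has at least $\pi_0n$ members, and that different subgroups on a covariate have coefficients at least $\Delta>0$ apart. There are $\kappa,C>0$, depending only on $p$, $\pi_0$ and a lower bound for $g$, such that if $\delta+\|\xi\|_\infty/\Delta\le\kappa$, then in random order*
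$$
E\|x^{(s)}-\theta^o\|^2\le C\Big(1-\frac g{2p}\Big)^s\|x^{(0)}-\theta^o\|^2,
$$
$$
P(\widehat\Omega_j\ne\Omega_j\text{ for some }j)\le16n\Delta^{-2}E\|x^{(s)}-\theta^o\|^2.
$$
*The same holds in cyclic order if $p=2$. For any $p$, $\theta^o$ is the only fixed point and the only possible limit of a cyclic run.*

**Remark 3.** Under (A1)–(A4), with $g,\pi_0,\Delta$ bounded away from zero, $O(\log n)$ random steps from the pooled start recover all the partitions with probability tending to one.

We now show that these conditions cannot be improved. Fix the basis $\phi$ and consider all noiseless models with $m_j\le m$, for any $n$, $p$ and covariate distribution. Let $\lambda^*(k,m)$ be the supremum of $\lambda$ over those models in which rule (K), with all $k_j=k$, has a fixed point other than $\theta$.

**Theorem 4.** *There is $c_\phi>0$, depending only on the basis, such that for all $k\ge m\ge2$,*
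$$
\lambda^*(m,m)=\frac12,\qquad c_\phi\Big(\frac mk\Big)^{1/(d+2)}\le\lambda^*(k,m)\le96\Big(\frac mk\Big)^{1/(d+2)}.\tag{8}
$$
*Moreover, let $\lambda_0<c_\phi(m/k)^{1/(d+2)}$, or let $k=m$ and $\lambda_0<1/2$. Then there are a model with $\lambda>\lambda_0$, $m_j\le m$ and spline curves, and a number $\kappa>0$, with the following property.*

*Replicate all the subjects any common number of times, and suppose that $\delta+\|\xi\|_\infty\le\kappa$. Run Algorithm 1 with rule (K) and $k_j=k$, in cyclic order, from the pooled start. Then for all $s\ge1$, $\widehat\Omega_1$ is the same wrong partition and $\|x^{(s)}-\theta\|\ge\kappa$. In the case $k=m$, $\lambda_0<1/2$, this also holds with $k_j=m_j$.*

**Remark 4.** Under (A1)–(A4) this failure has probability tending to one. Consistency with the true numbers of clusters therefore needs a condition on $\lambda$. Lemma 4 of Bo and Zhang (2021) treats the first inputs as consistent, but by (4) they carry the bias $\sum_{l\ne1}\Sigma_{1l}(\theta_{il}-\bar\theta_l)$, where the bar denotes the average over subjects.

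The examples attaining the exponent $1/(d+2)$ use subgroups of very different sizes. Even with two equal subgroups per covariate, however, false fixed points occur at $\lambda$ of order $k^{-1/d}$; see Lemma 6(c).

The last result requires no true subgroup structure. Let $F$ be a differentiable loss on coefficient arrays, with gradient taken with respect to $\langle\cdot,\cdot\rangle$. Write
$$
D_F(y,x)=F(y)-F(x)-\langle\nabla F(x),y-x\rangle.
$$

**Theorem 5.** *Suppose that for some $\lambda\in(0,1]$ we have $D_F(y,x)\ge\frac\lambda2\|y-x\|^2$ for all $x,y$. Suppose also that $D_F(y,x)\le\frac12\|y-x\|^2$ whenever $x$ and $y$ differ on only one covariate. Let $k_j\ge m_j(384/\lambda)^{d+2}$, and let $x_j^{(0)}$ have at most $k_j$ distinct entries. At each step choose $j$ at random, apply (L) to $W=x_j-\nabla_jF(x)$ starting from the current partition, and set $x_j=Q$. Then for every $y$ in which each $y_j$ has at most $m_j$ distinct entries,*
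$$
EF(x^{(s)})\le F(y)+\Big(1-\frac\lambda{2p}\Big)^s\Big\{F(x^{(0)})-F(y)+\tfrac12\|x^{(0)}-y\|^2\Big\}_+.
$$

**Remark 5.** With a constant factor more clusters, a local search thus matches the global optimum over all partitions with $m_1,\dots,m_p$ cells. After rescaling $F$, this covers generalized least squares with full-rank subject designs, and ridge-penalized logistic loss. If each spline coefficient is clustered as a separate block, $m_j(384/\lambda)^3$ levels per coefficient suffice for every $d$.

## 4 Numerical studies

The following cases are noiseless and are computed exactly. Let $p=2$. The two covariates coincide with probability $\rho$ and are independent otherwise, so $\Sigma_{12}=\rho I$ and $\lambda=1-\rho$. Each subject has two signs $z_1,z_2$, and the four sign patterns are equally frequent. The curves are $z_1\phi_1$ and $2z_2\phi_1$. We record only the coefficient of $\phi_1$, and the pooled start is zero.

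Consider four equal masses at $\pm u\pm v$ with $u>v\ge0$. Splitting by sign explains variance $u^2$, and isolating an extreme point explains $(u+v)^2/3$. Hence 2-means splits by sign when $u+v<\sqrt3u$.

***Case I:*** $\rho=0.3$, with rule (K) and $k=2$. The first input is $z_1+0.6z_2$, which gives $x_1=z_1$. The second gives $x_2=2z_2$. One sweep recovers the truth.

***Case II:*** $\rho=0.9$, with rule (K) and $k=2$. Table 1 shows that the algorithm reaches a fixed point after one sweep. The clusters are well separated, but each covariate has received the partition of the other.

**Table 1.** Iterates for Case II. The truth is $\theta_1=z_1$, $\theta_2=2z_2$.

| Step | Covariate | Input $W$ | New estimate |
|---|---|---|---|
| 1 | 1 | $z_1+1.8z_2$ | $1.8z_2$ |
| 2 | 2 | $0.9z_1+0.38z_2$ | $0.9z_1$ |
| 3 | 1 | $0.19z_1+1.8z_2$ | $1.8z_2$ |

***Case III:*** $\rho=0.9$, with rule (P) and $\tau=5\times10^{-5}$. The rule keeps four cells as long as $\min(v,u-v)>\sqrt{2\tau}=0.01$. For odd $s\le51$, the input on covariate 1 is $z_1+2(0.9)^sz_2$, and four cells are kept up to step 49. Step 51 selects two cells and gives $x_1=z_1$. Step 52 gives $x_2=2z_2$. By passing through too many clusters, the algorithm solves the problem on which it failed when given the true number.

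## 5 Discussion

We have determined how much concurvity backfitting with $k$-means tolerates. The threshold is $1/2$ with the true numbers of clusters, and it decreases as $(m/k)^{1/(d+2)}$ with surplus clusters. Since $\lambda$ can be estimated from the pooled design, these conditions can be checked before fitting. They are limits of the algorithm and not of the model: under (A1)–(A4), a joint fit for each subject is consistent whenever $\lambda$ stays away from zero.

Several questions remain. First, for three or more covariates we control the fixed points and limits of the cyclic algorithm, but we do not prove that it converges. Second, the constants in Theorem 1 are too large to guide the choice of $k$ in practice. Third, the lower bound for $k>m$ lets $p$ grow with $k$, and the threshold for fixed $p$ may be smaller. Subjects with only a few visits are also outside the present analysis.

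## Appendix

**Lemma 1.** *Under (A1)–(A4), $\delta+\|\xi\|_\infty=o_p(1)$ and $\|\xi\|^2=O_p(d/n_0+\alpha^2)$.*

*Proof.* We have $|B_{it}|^2=O(d)$ and $|\Sigma|\le p$. For $\epsilon\le1$, the matrix Bernstein inequality (Tropp, 2012) gives
$$
P(\delta>\epsilon)\le2npd\exp(-cn_0\epsilon^2/d)\to0.
$$
Put $w_{it}=Z_{it}'b_i+\varepsilon_{it}$ and $\bar w_i^2=n_i^{-1}\sum_tw_{it}^2$. Then $\xi_i$ is the sum of three terms: $n_i^{-1}\sum_tB_{it}w_{it}$, the term $(n_i^{-1}\sum_tB_{it})S_i'(\beta-\widehat\beta)$, and an approximation term of norm at most $|G_i|^{1/2}p\alpha$.

Given $w$, the first term has mean square $pd\,\bar w_i^2/n_i$. By the bounded differences inequality, its norm exceeds $C\bar w_i(d\log n/n_i)^{1/2}$ with probability at most $n^{-2}$. Jensen's inequality gives $E\exp(c\bar w_i^2)\le C$, so $\max_i\bar w_i^2=O_p(\log n)$. The second term is treated in the same way with $w_{it}=1$. ∎

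The next lemma is the core of the upper bounds. Testing a quantizer against one extra centre, and integrating over its position, is the "micro–macro" idea of quantization theory (Graf et al., 2008; El Nmeir et al., 2022). We choose the integrating density from a farthest-first ordering (Gonzalez, 1985) of the values of $y$. Its total mass then does not depend on how spread out those values are.

**Lemma 2.** *For any partition, any array $y$ with at most $m$ distinct entries, and any $\epsilon\in(0,1]$,*
$$
\langle R,y-Q\rangle\le2\epsilon\|y-Q\|^2+\tfrac12(32/\epsilon)^{d+1}m\,\Gamma_+.
$$

*Proof.* Put $q=y-Q$. For each cell choose a value of $y$ nearest to its mean, and call it $t_i$ for the subjects $i$ of that cell. Then $|t_i-Q_i|\le|q_i|$, so $D_i=|y_i-t_i|\le2|q_i|$. Since $R$ sums to zero on each cell,
$$
\langle R,q\rangle=\langle R,y-t\rangle\le2\epsilon\|q\|^2+n^{-1}\sum_{i\in\mathcal I}|R_i|D_i,\tag{9}
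$$
where $\mathcal I=\{i:D_i>0,\ |R_i|>\epsilon|q_i|\}$.

Let $\mathcal B_i$ be the closed ball with centre $W_i$ and radius $|R_i|/4$. Given $w\in\mathbb R^d$, choose among the balls containing $w$ the smallest one, $\mathcal B_h$. Every $i$ with $w\in\mathcal B_i$ then belongs to $I_h$. Therefore
$$
n^{-1}\sum_i|R_i|^2\,1\{w\in\mathcal B_i\}\le\Gamma_+\qquad\text{for all }w.\tag{10}
$$

Order the distinct values of $y$ as $z_1,z_2,\dots$, so that for $h\ge2$ the point $z_h$ is farthest from $\{z_1,\dots,z_{h-1}\}$. Call that distance $r_h$, and define
$$
\psi(w)=\sum_{h\ge2}\frac{r_h}{(r_h+|w-z_h|)^{d+1}}.
$$
Each term integrates to the volume $\omega_d$ of the unit ball, because $d\int_0^\infty u^{d-1}(1+u)^{-d-1}du=1$. Hence $\int\psi\le m\omega_d$.

Fix $i\in\mathcal I$. Let $h^*$ be the least index such that every value of $y$ is at distance less than $D_i/2$ from $\{z_1,\dots,z_{h^*}\}$. Then $r_h\ge D_i/2$ for $2\le h\le h^*$. Choose for each of $y_i$ and $t_i$ a member of that set at distance less than $D_i/2$. The two members are distinct and at most $2D_i$ apart. The later one, $z_h$, therefore satisfies
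$$
D_i/2\le r_h\le2D_i\le4|q_i|,\qquad |z_h-Q_i|\le D_i/2+|q_i|\le2|q_i|.
$$
For $w\in\mathcal B_i$ it follows that
$$
r_h+|w-z_h|\le6|q_i|+\tfrac54|R_i|\le8|R_i|/\epsilon.
$$
Thus $\psi\ge\frac12D_i(\epsilon/8)^{d+1}|R_i|^{-d-1}$ on $\mathcal B_i$, a ball of volume $\omega_d(|R_i|/4)^d$. Integrating (10) against $\psi$ gives
$$
\frac{\epsilon^{d+1}}{2\cdot4^d\,8^{d+1}}\;n^{-1}\sum_{i\in\mathcal I}|R_i|D_i\le m\Gamma_+.
$$
Substituting this into (9) proves the lemma. ∎

**Lemma 3.** *Each move of the local search multiplies $\|R\|^2$ by at most $1-1/(4n)$. Consequently every solution of (K) is stable, and the search stops within $O(n\log(n\chi))$ moves.*

*Proof.* Giving the members of the maximizing set $I_h$ the centre $W_h$ costs at most $\Gamma_+/4$. If there is no merge, the cost therefore falls by at least $3\Gamma_+/4$.

A merge raises the cost by $\Gamma_-<\Gamma_+/16$ and changes $R$ by an array of norm $\Gamma_-^{1/2}$. After the merge, the members of $I_h$ still cost at least $(\Gamma_+^{1/2}-\Gamma_-^{1/2})^2\ge9\Gamma_+/16$. The net decrease is then at least $(9-4-1)\Gamma_+/16=\Gamma_+/4$. Recomputing the means can only lower the cost further.

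Since $h\in I_h$ for every $h$, we have $\Gamma_+\ge\|R\|^2/n$, which proves the first claim. The initial cost is at most the squared diameter of the inputs. A nonzero cost is at least the smallest nonzero squared distance divided by $2n$. This bounds the number of moves. ∎

**Lemma 4.** *(a) Let weighted points be divided into $k$ cells, with means $c_A$, total weights $w_A$ and within-cell sums of squares $V_A\le V$. Suppose that the open balls with centres $c_A$ and radii $r_A$ are disjoint, that cell $A$ lies within $r_A/4$ of $c_A$, and that $w_Ar_A^2>4V$ for all $A$. Then this partition is the unique solution of (K).*

*(b) Suppose that (K) has a unique solution and that it has exactly $k$ cells. Then there is $\eta>0$ such that the solution is unchanged when all the points are replicated any common number of times and each copy is moved by at most $\eta$.*

*Proof.* (a) Take any set of at most $k$ centres and assign each point to the nearest one. There are three cases for the ball of a cell $A$.

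- If it contains no centre, the cell costs at least $9w_Ar_A^2/16>V_A+V$.
- If it contains several centres, the cell costs at least $0\ge V_A-V$.
- Suppose it contains exactly one centre $z$. If $|z-c_A|\le r_A/2$, the cell costs $V_A+w_A|z-c_A|^2$. Otherwise it costs more than $w_Ar_A^2/16\ge V_A$.

There are at least as many balls of the first kind as of the second. The total cost therefore exceeds $\sum_AV_A$ unless the centres are exactly the $c_A$.

(b) By uniqueness, each point is strictly closer to its own mean than to any other. Also, the $k$ means are, up to order, the only minimizer of the cost as a function of the centres. As $\eta\to0$, the perturbed average cost converges to this function uniformly on compact sets and uniformly in the number of replicates. The optimal centres stay bounded, so they converge. The nearest-centre rule then returns the same partition. ∎

Call a matrix *attainable* if it is the matrix $\Sigma$ of some covariate distribution with uniform marginals. Put $c_0=1/\sup\sum_l|\phi_l|\le1$ and $c_1=c_0^2/2$. For a symmetric matrix $M$ whose order is a multiple of $d$, write
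$$
\Sigma(\mu,M)=\begin{pmatrix}I&I-\mu M\\ I-\mu M&I\end{pmatrix}.
$$

**Lemma 5.** *Let $0<\mu\le1/2$ and $|M-I|\le c_1/2$. Then $\Sigma(\mu,M)$ is attainable, and its smallest eigenvalue is $\mu\lambda_{\min}(M)\ge\mu/2$. It remains attainable if uncorrelated covariates are appended and the off-diagonal $d\times d$ blocks are then given a sufficiently small symmetric perturbation.*

*Proof.* We first show that $I+K$ is attainable whenever $K$ is symmetric, has zero diagonal blocks, and satisfies $|K|\le c_1$. Following the device of Krivine (1979), let
$$
\Theta=I+\sin\{\pi K/(2c_0^2)\},
$$
with the sine taken entrywise. The operator norm is submultiplicative under entrywise products, so $|\Theta-I|\le\sinh(\pi/4)<1$. Hence $\Theta$ is a correlation matrix.

Let $z$ be the vector of signs of a $N(0,\Theta)$ vector, with blocks $z_j\in\{\pm1\}^d$. The arcsine formula gives $Ez_jz_l'=K_{jl}/c_0^2$ for $j\ne l$. Given $z$, draw the $X_j$ independently with densities $1+c_0z_j'\phi$. Their marginals are uniform, and $E\{\phi(X_j)\mid z\}=c_0z_j$. The cross-covariances are therefore $K_{jl}$.

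Now $\Sigma(\mu,M)=(1-\mu)\Sigma(0,M)+\mu\Sigma(1,M)$. The matrix $\Sigma(0,M)$ is attained by duplicating independent covariates. The matrix $\Sigma(1,M)$ is attained by the construction above, which leaves room for a small perturbation divided by $\mu$. Mixing the two distributions proves attainability. Finally, the eigenvalues of $\Sigma(\mu,M)$ are those of $\mu M$ and of $2I-\mu M$. ∎

A *trap* is a noiseless model together with an array $x^*$ that has two properties. First, for each $j$, the input
$$
W_j^*=x_j^*+(\Sigma(\theta-x^*))_j
$$
has a unique solution of (K), with exactly $k$ cells and with cell means $x_j^*$. Second, some cell on covariate 1 contains subjects with different true coefficients. In particular, $x^*$ is a fixed point other than $\theta$.

**Lemma 6.** *There are traps with $m_j\le m$, and with $\Sigma$ as in Lemma 5, in each of the following cases.*

*(a) $k=m\ge2$, all $m_j=m$, and $\lambda$ is any number in $(0,1/2)$.*

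*(b) $k\ge m\ge2$ and $\lambda\ge c_\phi(m/k)^{1/(d+2)}$.*

*(c) $m=2$, $k=2^{Jd}$ with $J\ge1$, $\lambda\ge c_\phi k^{-1/d}$, and the two subgroups on each covariate have equal size.*

*Proof.* Let $v_1,\dots,v_d$ be the standard basis of $\mathbb R^d$.

(a) Take $p=2$ and $\Sigma=\Sigma(\lambda,I)$. For each $l=1,\dots,m$, take $N$ subjects with coefficients $(lv_1,lv_1)$. Add one exceptional subject with coefficients $(v_1,2v_1)$. Put this subject in cell 2 on covariate 1 and in cell 1 on covariate 2, and classify the others correctly.

Let $x^*$ minimize $\langle e,\Sigma e\rangle$ for these partitions. By the normal equations, $x_j^*$ consists of the cell means of $W_j^*$. Comparison with the centres $lv_1$ gives $n\langle e,\Sigma e\rangle\le2\lambda$, so the fitted centres are within $(2/N)^{1/2}$ of the $lv_1$.

As $N\to\infty$, the ordinary inputs tend to $lv_1$. The exceptional inputs tend to $(2-\lambda)v_1$ and $(1+\lambda)v_1$. An optimal $m$-means solution has a bounded total sum of squares, so its centres tend to $v_1,\dots,mv_1$. Since $\lambda<1/2$, for large $N$ the nearest-centre rule gives exactly the chosen partitions.

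(b) The idea is to make each covariate spend all its clusters on the labels of other covariates.

*Parameters.* Let $m'=\lfloor m/2\rfloor$. Choose integers $J\ge0$ and $P\ge1$ such that
$$
2^{J(d+2)}\le k/m'<P^*:=2^{(J+1)(d+2)},\qquad k_1:=2^{Jd}+2(P-1)\le k/m'<k_1+2.
$$
Then $P\le k_1<P^*$. Put
$$
c_2=\frac{c_1}{4(d+2)},\qquad \mu=c_22^{-J-d-4}.
$$

*The design.* Take the leading $P\times P$ block of the symmetric Sylvester–Hadamard matrix of order $P^*$. Set its diagonal to zero and divide by $\sqrt{P^*}$. The resulting matrix $H$ satisfies $|H|\le2$.

Let $\mathcal H$ be a group $(\mathbb Z/2\mathbb Z)^r$ with more than $Jd$ elements. Choose distinct nonzero elements $h(l,q)$ for $1\le l\le d$ and $1\le q\le J$. Let $T_h$ be the permutation matrix of translation by $h$, which is symmetric. Put $D_1=v_1v_1'$ and $D_l=v_lv_1'+v_1v_l'$ for $l\ge2$, so that $D_lv_1=v_l$. Define
$$
K=c_2\Big\{\sum_{l,q}2^{-q}\,I_P\otimes T_{h(l,q)}\otimes D_l+H\otimes I\otimes D_1\Big\},\qquad M=(I+K)^{-1}.
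$$
Then $K$ is symmetric and $|K|\le c_2(d+2)=c_1/4$, so $|M-I|\le c_1/2$.

Take $\Sigma=\Sigma(\mu,M)$. The first half of the covariates is indexed by $(t,h)\in\{1,\dots,P\}\times\mathcal H$, and each of them has a twin in the second half. Since $m'\ge m/3$,
$$
\lambda\ge\mu/2\ge c_\phi(m/k)^{1/(d+2)},\qquad c_\phi=c_22^{-d-6}.
$$

*The subjects.* We give the subjects rational weights, which replication converts into counts. Let $\sigma_t=\Lambda^t$ for a large integer $\Lambda$. Class $t=1,\dots,P$ has total weight $\sigma_t^{-2}$, spread evenly over the sign vectors $z\in\{\pm1\}^{\mathcal H}$. For a subject of class $t$ with signs $z$, put
$$
\zeta_{(t,h)}=\sigma_tz_hv_1,\qquad \theta_{(t,h)}=\sigma_t(1+z_h)v_1,
$$
and let both vanish at $(t',h)$ for $t'\ne t$. Set $x^*=\theta-(I+K)\zeta$ on the first half. On the twins, take the negatives of $\theta$ and $x^*$. Then
$$
\Sigma(\theta-x^*)=(\mu\zeta,-\mu\zeta).
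$$

*The cells.* By symmetry it suffices to examine a covariate $(t,h)$. Its true coefficients take only the values $0$ and $2\sigma_tv_1$. On class $t$,
$$
x^*=\sigma_t\Big\{v_1-c_2\sum_{l,q}2^{-q}z_{h+h(l,q)}v_l\Big\},\qquad W^*=x^*+\mu\sigma_tz_hv_1.
$$
These values of $x^*$ form a grid of $2^{Jd}$ points with spacing $2c_22^{-J}\sigma_t$. They do not involve $z_h$. So each is the mean of its cell, and each cell contains the two subgroups in equal parts. With $r_A=c_22^{-J}\sigma_t$, the cell lies within $r_A/4$ of its mean, and
$$
w_Ar_A^2=c_2^22^{-J(d+2)},\qquad V_A=V:=\mu^22^{-Jd}.
$$

On a class $t'\ne t$ we have $W^*=x^*=-c_2H_{tt'}\sigma_{t'}z_hv_1$. This gives two cells with $V_A=0$. With $r_A=c_2\sigma_{t'}/(2\sqrt{P^*})$, they satisfy
$$
w_Ar_A^2=c_2^22^{-J(d+2)}2^{-d-5}>c_2^22^{-J(d+2)}2^{-2d-6}=4V.
$$
The balls of class $t$ lie within $\sigma_t/8$ of $\sigma_tv_1$. For large $\Lambda$, all $k_1$ balls are therefore disjoint and stay away from $0$ and $2\sigma_tv_1$.

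*Reaching exactly $k$ cells.* We may add two further kinds of subjects, both with $x^*=\theta$. The first has $\theta=0$ on every covariate. The second has $\theta_{(t,h)}=2\sigma_tv_1$ for all $(t,h)$, with the negatives on the twins. Each kind adds one cell with $V_A=0$ on every covariate. Give that cell a small radius and a weight large enough that $w_Ar_A^2>4V$.

Now take $m'$ copies of the population, translating $\theta$ and $x^*$ together so that the copies are far apart. Distribute $k-m'k_1<2m'$ added cells among them, at most two per copy. Every covariate then has at most $2m'\le m$ subgroups and exactly $k$ cells. Lemma 4(a) shows that this is a trap.

(c) Use the construction in (b) with $P=1$, $H=0$, one copy, no added cells, and $\mu=c_22^{-J}/4$. Only the grid cells occur. They lie within $r_A/4$ of their means and satisfy $w_Ar_A^2=16V$. So Lemma 4(a) applies, and $\lambda\ge c_2k^{-1/d}/8$. ∎

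**Proof of Theorem 1.** Part (a) follows by expanding $\|W-Q\|^2\le\|W-y\|^2$.

For (b), put $\varrho=(m/k)^{1/(d+2)}\le1/192$, so that $k\ge2m$. The partition is stable by Lemma 3. If $R=0$ there is nothing to prove, so assume that it has $k$ cells and $\Gamma_+\le16\Gamma_-$.

Let $t_A$ be a value of $y$ nearest to the mean $c_A$ of cell $A$, and put $E_A=|A|\,|c_A-t_A|^2/n$. Then $\sum_AE_A\le\|y-Q\|^2$. So each of the $m+1$ smallest $E_A$ is at most $\|y-Q\|^2/(k-m)$. Two of these cells share the same $t_A$, and merging them costs at most the sum of their $E_A$. Hence
$$
\Gamma_+\le16\Gamma_-\le64\|y-Q\|^2/k.
$$
Lemma 2 with $\epsilon=32\varrho$ gives (6) with $\gamma=64\varrho+32\varrho$.

For (c), turning $I_h$ into a new cell adds at most one cell and saves at least $3\Gamma_+/4$. Optimality gives $\Gamma_+\le4\tau/3$. Apply Lemma 2 with $\epsilon=\gamma/2$.

For the converse, fix any spline basis of dimension $d$ and take the trap of Lemma 6(b). With $e=\theta-x^*\ne0$, summing (6) over the covariates gives $\lambda\|e\|^2\le\langle\Sigma e,e\rangle\le\gamma\|e\|^2$. ∎

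**Proof of Theorem 2.** Constants depend only on $p$, and we may assume $\delta\le1/2$. For the fitted partition, let $\widehat\Pi$ be the operator that takes cell means, and let $\widehat\Pi_G$ take the weighted means (5). For any array $w$, the value of $(\widehat\Pi_G-\widehat\Pi)w$ on a cell $A$ is
$$
\Big(\sum_{i\in A}G_{i,jj}\Big)^{-1}\sum_{i\in A}(G_{i,jj}-I)(w-\widehat\Pi w)_i.
$$
Therefore
$$
\|(\widehat\Pi_G-\widehat\Pi)w\|\le2\delta\|w-\widehat\Pi w\|,\tag{11}
$$
and the same holds in $\|\cdot\|_\infty$.

Consider a step on covariate $j$ that takes the error $e$ to $e^+$. Put
$$
u_j=\sum_{l\ne j}\Sigma_{jl}e_l,\qquad E_j^2=\sum_{l\ne j}\|e_l\|^2,\qquad \ell_j(v)=(1-\gamma)\|v\|^2+\langle u_j,v\rangle.
$$
By (4), $W=\theta_j+u_j+\eta$, where $\|u_j\|\le CE_j$ and $\|\eta\|\le C(\delta E_j+\|\xi\|)$. With $q=\theta_j-Q$, inequality (6) reads
$$
\ell_j(q)+\langle\eta,q\rangle\le a.
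$$
Since $\gamma\le1/2$, both $\|q\|$ and $\|R\|$ are at most $CL$, where $L=E_j+\|\xi\|+\sqrt a$. By (11), $\|e_j^+-q\|\le C\delta L$. Hence $\ell_j(e_j^+)\le a+C(\delta L^2+\|\xi\|L)$. If $\delta/g$ is small enough, Young's inequality yields
$$
\ell_j(e_j^+)\le\frac g{4p}E_j^2+r,\qquad r=C(\|\xi\|^2/g+a).\tag{12}
$$
We also have
$$
D:=\sum_j\ell_j(e_j)=\langle e,\Sigma e\rangle-\gamma\|e\|^2\ge g\|e\|^2.\tag{13}
$$

*Random order.* We use a potential of the type familiar from randomized coordinate descent (Nesterov, 2012):
$$
\Psi=\langle e,\Sigma e\rangle+(1-2\gamma)\|e\|^2=D+(1-\gamma)\|e\|^2.
$$
It satisfies $\frac12\|e\|^2\le\Psi\le(p+1)\|e\|^2$ and $\Psi\le2D/g$. A step on $j$ changes it by $2\{\ell_j(e_j^+)-\ell_j(e_j)\}$. Averaging over $j$ and using (12) and (13),
$$
E\Psi^+\le\Psi-\frac{2D}p+\frac g{2p}\|e\|^2+2r\le\Psi-\frac Dp+2r\le\Big(1-\frac g{2p}\Big)\Psi+2r.
$$
Iterating gives (7).

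*Cyclic order with $p=2$.* Put $\rho=1-\lambda$. Then $\|u_j\|\le\rho E_j$ and $1-\gamma=\rho+g$. So (12) gives
$$
(\rho/2+g)\|e_j^+\|^2\le(\rho/2+g/4)E_j^2+r.
$$
As $1/4\le\rho/2+g\le1$, we obtain $\|e_j^+\|^2\le(1-3g/4)E_j^2+4r$. Iterating again gives (7).

*Fixed points and limits.* Here (12) holds for every $j$ with $e^+=e$, by continuity in the case of a limit. Summing over $j$ and using (13) gives $\frac34g\|e\|^2\le pr$. ∎

**Proof of Theorem 3.** Rescale so that $\Delta=1$, and now let $e=\theta^o-x$. We shall prove (12) with $\gamma=1/2$ and $r=0$.

Put $\xi_i^o=U_i-G_i\theta_{i\cdot}^o$. The normal equations say that $\xi_j^o$ sums to zero on each cell of $\Omega_j$, and they give $\|\theta^o-\theta\|\le C\kappa$. Each $\theta_j^o-\theta_j$ is constant on subgroups of size at least $\pi_0n$, so
$$
\|\theta^o-\theta\|_\infty+\|\xi^o\|_\infty\le C\kappa.
$$
Let $\Pi$ and $\Pi_G$ be the two averaging operators of the true partition $\Omega_j$. Define
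$$
W_i^o=\theta_{ij}^o+G_{i,jj}^{-1}\xi_{ij}^o,\qquad y=\Pi W^o,\qquad \nu=W^o-y.
$$
Then $\Pi\nu=0$, $\|\nu\|_\infty\le C\kappa$ and $\theta_j^o-y=\Pi_G\nu$. For small $\kappa$, the $m_j$ values of $y$ are at least $1/2$ apart, and so are those of $\theta_j^o$. The input is $W=y+\nu+v$, where $\|v-u_j\|\le C\kappa E_j$.

With $q=y-Q$, we claim that
$$
|\langle\nu,q\rangle|\le C\kappa\|q\|^2,\qquad \|(\widehat\Pi-\Pi)\nu\|+\|(\widehat\Pi_G-\Pi_G)\nu\|\le C\kappa\|q\|.\tag{14}
$$
If $\|q\|\ge\sqrt{\pi_0}/16$, this follows from $\|\nu\|_\infty\le C\kappa$.

Otherwise each subgroup has a member with $|q_i|<1/16$. This matches the subgroups one to one with the fitted cells. A misclassified subject has $|q_i|>1/4$, so the proportion $w$ of such subjects satisfies $w\le16\|q\|^2\le\pi_0/16$.

Let $q_i^0$ be $y_i$ minus the centre matched to the subgroup of $i$. Then $\langle\nu,q^0\rangle=0$. The difference $q_i-q_i^0$ vanishes for correctly classified subjects and has norm at most $8|q_i|^2$ for the others. This proves the first bound in (14).

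Matched cells differ in at most $wn$ subjects. Their averages of $\nu$, weighted or not, therefore differ by at most $C\kappa w$. The misclassified subjects add at most $C\kappa\sqrt w$ to the norms. This proves the second bound.

Theorem 1(a) gives $\frac12\|q\|^2+\langle\nu+v,q\rangle\le0$. Together with (14), this yields $\|q\|\le CE_j$ and $\ell_j(q)\le C\kappa E_j^2$. Moreover,
$$
e_j^+-q=(\Pi_G-\Pi)\nu-(\widehat\Pi_G-\widehat\Pi)(\nu+q+v),
$$
which has norm at most $C\kappa E_j$ by (11) and (14). Thus $\ell_j(e_j^+)\le C\kappa E_j^2$. For small $\kappa$ this is (12) with $r=0$.

Taking $e=0$ shows that $\theta^o$ is a fixed point. The statements on convergence, uniqueness and limits follow as in the proof of Theorem 2.

Finally, if $\|e\|^2<1/(16n)$, then $|e_{ij}|<1/4$ for all $i,j$. No fitted cell then meets two subgroups. There are at most $m_j$ cells, so $\widehat\Omega_j=\Omega_j$. Markov's inequality completes the proof. ∎

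**Proof of Theorem 4.** By Theorems 1 and 2, $\theta$ is the only noiseless fixed point when $\lambda>\min\{1/2,\,96(m/k)^{1/(d+2)}\}$. Together with Lemma 6, this proves (8). It remains to lead the pooled start into a trap.

*An enlarged model.* Take a trap from Lemma 6 with $\lambda>\lambda_0$, using part (a) when $k=m$. Let it have $p$ covariates and $n^*$ subjects. Put $e^*=\theta-x^*$, and let $e^0=\theta-\bar\theta$ be the error of the noiseless pooled start. Both arrays average to zero over subjects. For $e^*$ this holds because $\Sigma e^*$ consists of $k$-means residuals and $\Sigma$ is invertible. Hence
$$
w_j=\sum_{l>j}\Sigma_{jl}(e_l^*-e_l^0)
$$
also averages to zero.

For each subject $i$ and each $j\le p$, append a covariate at the end of the cyclic order. Its coefficient is $w_{ij}/\epsilon$ for subject $i$ and zero for the others, so it has at most two subgroups. Its only nonzero cross-covariance is the block $\epsilon I$ with covariate $j$. For small $\epsilon$, the enlarged matrix is attainable by Lemma 5, and its smallest eigenvalue exceeds $\lambda_0$.

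*The first $p$ steps.* In the noiseless case, the pooled errors of the appended covariates add exactly $w_j$ to the input of covariate $j$. By induction on $j$, that input is
$$
\theta_j+\sum_{l<j}\Sigma_{jl}e_l^*+\sum_{l>j}\Sigma_{jl}e_l^0+w_j=W_j^*.
$$
The original covariates are therefore set to $x^*$.

Now allow replication and noise, and let $y=x-x^*$ on the original covariates. By Lemma 4(b) and continuity, there is $\kappa\le\epsilon^2$ such that the first $p$ steps give the trap partitions and $\|y\|_\infty\le\epsilon^2$. Below, all remainders are in $\|\cdot\|_\infty$, and constants depend neither on $\epsilon$ nor on the number of replicates.

*Steps on appended covariates.* Suppose that $\|y\|_\infty\le1$ and that the appended errors are $O(1/\epsilon)$, as they are initially. By (4), the input of an appended covariate is within $O(\epsilon)$ of its true coefficients. For any $k_j\ge m_j$, rule (K) then has $\|R\|=O(\epsilon)$.

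Each true value is carried by a proportion at least $1/n^*$ of the subjects, so some centre lies within $O(\epsilon)$ of it. By the nearest-centre rule and (11), the new error is $O(\epsilon)$ for every subject.

*Later steps on original covariates.* After the first sweep, the input of covariate $j\le p$ is therefore
$$
W_j^*-\sum_{l\ne j}\Sigma_{jl}y_l+O(\epsilon^2).
$$
While $\|y\|_\infty$ stays below a small constant, Lemma 4(b) preserves the trap partition. Writing $\Pi_j$ for its averaging operator, the update is
$$
y_j\leftarrow-\Pi_j\sum_{l\ne j}\Sigma_{jl}y_l+O(\epsilon^2).
$$
Consider the space of arrays that are constant on the trap cells, with the norm $\langle y,\Sigma y\rangle^{1/2}$. It is finite dimensional and does not depend on the number of replicates. Without the remainder, each update is an orthogonal projection in this space, and only zero is fixed by all of them. A full sweep is thus a strict contraction.

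By induction, $y=O(\epsilon^2)$ at all later steps if $\epsilon$ is small. The partition on covariate 1 never changes. One of its cells mixes different true coefficients in fixed proportions, so $\|x^{(s)}-\theta\|$ is bounded below. Decreasing $\kappa$ if necessary completes the proof. ∎

**Proof of Theorem 5.** This is a block coordinate version of the argument of Liu and Barber (2020). By Theorem 1(b), inequality (6) holds with $\gamma=\lambda/4$ and $a=0$. Put $e=y-x$ and $\nabla_j=\nabla_jF(x)$. The upper bound on $D_F$ gives
$$
F(x^+)\le F(x)+\tfrac12\|W-Q\|^2-\tfrac12\|\nabla_j\|^2.
$$
The search starts from the current partition, so $\|W-Q\|\le\|\nabla_j\|$ and $F$ never increases. By (6),
$$
\|W-Q\|^2+(1-2\gamma)\|e_j^+\|^2\le\|W-y_j\|^2=\|e_j+\nabla_j\|^2.
$$
Hence $\Psi=F(x)-F(y)+(\frac12-\gamma)\|e\|^2$ satisfies
$$
\Psi^+\le\Psi+\gamma\|e_j\|^2+\langle\nabla_j,e_j\rangle.
$$
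Averaging over $j$ and using the lower bound on $D_F$,
$$
E\Psi^+\le\Psi-\frac1p\Big\{F(x)-F(y)+\frac\lambda4\|e\|^2\Big\}.
$$
If $EF(x^{(s)})\le F(y)$, there is nothing to prove. Otherwise $EF(x^{(t)})>F(y)$ for all $t\le s$. At each of these steps, the expectation of the term in braces is then at least $\frac\lambda2E\Psi$. Therefore
$$
EF(x^{(s)})-F(y)\le E\Psi^{(s)}\le\Big(1-\frac\lambda{2p}\Big)^s\Psi^{(0)},
$$
which proves the theorem. ∎
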